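# AN EXCHANGE PROOF THAT INCREMENTALLY OPTIMAL ALLOCATIONS ARE TOTALLY OPTIMAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper concerns the distribution of a single resource, such as search effort, over a Borel subset of Euclidean n-space, when the return is the integral of an arbitrary Borel function of position and effort density. Stone proved that if effort is added in stages, each placed as well as the earlier stages permit, then every cumulative allocation is optimal for its total effort. He assumed that the returns are finite and the total efforts are interior to their range, and his proof rests on a separate theorem on the existence of Lagrange multipliers.

We prove Stone's theorem by exchanging two allocations on a single set. The only tools are dominated convergence and the intermediate value theorem, and the returns and efforts need only be finite. Under the same finiteness assumption, the exchange also handles countable spaces with concave returns and, in the Euclidean case, increasing costs and approximately optimal stages.

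## 1. INTRODUCTION

Effort for a search is often granted in installments. A planner who places each installment to best advantage cannot take it back when the next one arrives. It is natural to ask whether anything is lost by not knowing the total in advance.

To make the question precise, let a stationary target have probability density $f$ on a region $R$. Let $b(x,y)$ be the probability that effort density $y$ at $x$ detects a target located there. An allocation $q:R\to[0,\infty)$ uses effort $\int_R q(x)\,dx$ and finds the target with probability

$$\int_R f(x)\,b(x,q(x))\,dx. \tag{1.1}$$

Koopman [4] observed that nothing is lost when $b(x,y)=1-e^{-y}$, and Dobbie [2] studied functions $b$ with diminishing returns. The main theorem of Stone [7, Theorem 2.1] settles the question for every Borel $b$, and for functionals more general than (1.1). Stone returned to the subject in [8, section 3.3] and [9].

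The proof in [7] depends on a necessity theorem of Wagner and Stone [10, Corollary 5.2]. By that theorem, an optimal allocation with finite return and interior effort maximizes a pointwise Lagrangian almost everywhere. Stone applies it to two successive stages, compares the two multipliers, and concludes by Lagrangian sufficiency. Since neither concavity nor continuity is assumed, the necessity theorem carries most of the weight. We know of no earlier proof in this generality that avoids it.

In section 2 we give a proof without multipliers. Given a competitor to the current allocation, we exchange it with the preceding allocation on a set where the two spend the same total effort. The set is chosen so that the altered competitor is a permissible continuation of the preceding allocation. We then treat countable spaces with concave returns in the same way. Section 3 extends the Euclidean result to increasing costs and inexact stages. The existence of uniformly optimal plans [7, Theorem 3.3] is a separate question and is not considered here.

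Both ingredients of the proof have antecedents. The exchange is a continuous analog of the multiple exchange property of set functions studied by Gul and Stacchetti [3] and Murota [5]. In that finite setting, exchange is known to produce nested maximizers of different sizes; see, for example, [6, Lemma 4.1]. Adjusting an integral by enlarging a ball is a device of Arkin [1], which Stone uses for his existence theorem [7, Lemma 3.2(f)]. No result from these papers is needed below.

We adopt the framework of [7]. Let $R$ be a Borel set in Euclidean $n$-space, and let $L\le U$ be extended-real-valued Borel functions on $R$. Let $e$ be a real Borel function on

$$\Omega=\{(x,y): x\in R,\ y \text{ real},\ L(x)\le y\le U(x)\}.$$

Denote by $\Phi$ the set of Borel functions $q$ on $R$, finite almost everywhere, such that $L\le q\le U$ and both $q$ and $e(\cdot,q(\cdot))$ are Lebesgue integrable. The *return* and the *effort* of $q\in\Phi$ are

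$$E(q)=\int_R e(x,q(x))\,dx,\qquad C(q)=\int_R q(x)\,dx.$$

"Integrable" may mean that the integral is finite, or only that it exists in $[-\infty,\infty]$. The statements and proofs below hold under either convention. We call $p\in\Phi$ *optimal* if $E(q)\le E(p)$ for every $q\in\Phi$ with $C(q)=C(p)$. The search problem is the case $L=0$, $U=\infty$, $e(x,y)=f(x)b(x,y)$.

## 2. INCREMENTAL OPTIMIZATION

Let $q_1\le q_2\le\cdots$ belong to $\Phi$, and put $q_0=L$. The sequence $(q_1,q_2,\ldots)$ is *incrementally optimal* if for each $i\ge1$,

$$E(q)\le E(q_i)\qquad\text{whenever } q\in\Phi,\ q\ge q_{i-1},\ C(q)=C(q_i). \tag{2.1}$$

It is *totally optimal* if every $q_i$ is optimal. The following theorem contains Theorem 2.1 of [7], which also requires each $C(q_i)$ to be interior to the range of $C$.

**THEOREM 2.1:** An incrementally optimal sequence for which every $E(q_i)$ and $C(q_i)$ is finite is totally optimal.

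**PROOF:** Since $q_0=L$, (2.1) says that $q_1$ is optimal. Let $i\ge2$, and assume inductively that $p=q_{i-1}$ is optimal. Take $r\in\Phi$ with $C(r)=C(q_i)$. We must show that $E(r)\le E(q_i)$, so we may suppose that $E(r)>-\infty$.

For $0\le t\le\infty$, define

$$S(t)=\{x\in R: r(x)<p(x)\ \text{ or }\ |x|<t\},\qquad g(t)=\int_{S(t)}\bigl(r(x)-p(x)\bigr)\,dx. \tag{2.2}$$

Spheres have measure zero and $\int_R|r-p|<\infty$, so $g$ is continuous on $[0,\infty]$ by dominated convergence. Moreover,

$$g(0)=\int_{\{r<p\}}(r-p)\le0,\qquad g(\infty)=C(q_i)-C(q_{i-1})\ge0.$$

Hence $g(t)=0$ for some $t\in[0,\infty]$. Exchange $p$ and $r$ on $S=S(t)$; that is, let

$$(u(x),v(x))=\begin{cases}(r(x),\,p(x)), & x\in S,\\ (p(x),\,r(x)), & x\in R-S.\end{cases} \tag{2.3}$$

Splitting each integral over $S$ and $R-S$ shows that $u,v\in\Phi$ and that $E(u)+E(v)=E(p)+E(r)$, no term being $-\infty$. It also gives

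$$C(u)=C(p)+g(t)=C(p),\qquad C(v)=C(r)-g(t)=C(q_i).$$

Since $p$ is optimal, $E(u)\le E(p)$. Since $S$ contains every point at which $r<p$, we have $v\ge p$, and so $E(v)\le E(q_i)$ by (2.1). Therefore

$$E(p)+E(r)=E(u)+E(v)\le E(p)+E(q_i).$$

Cancelling the finite number $E(p)$ proves the theorem.

We turn to a countable space, whose points we number $j=1,2,\ldots$; there may be finitely or infinitely many. Allocations are now finite at every point, and sums replace integrals in all the definitions. A set on which $p$ and $r$ spend equal effort may no longer be available, so we allow a partial exchange at one point. This gives the result of [7, Theorem 2.2] for finite returns and efforts.

**THEOREM 2.2:** Suppose the space is countable and each $e(j,\cdot)$ is concave. Then an incrementally optimal sequence for which every $E(q_i)$ and $C(q_i)$ is finite is totally optimal.

**PROOF:** Use the same induction, with $p$ and $r$ as before. For $0\le t\le\infty$, let

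$$w_t(j)=\begin{cases}1, & r(j)<p(j),\\ \min\{1,\max\{0,t-j\}\}, & r(j)\ge p(j),\end{cases}\qquad g(t)=\sum_j w_t(j)\bigl(r(j)-p(j)\bigr).$$

By dominated convergence $g$ is continuous on $[0,\infty]$, and again $g(0)\le0\le g(\infty)$. Choose $t$ with $g(t)=0$, and put

$$u=(1-w_t)\,p+w_t\,r,\qquad v=w_t\,p+(1-w_t)\,r.$$

Both functions lie between $L$ and $U$. We have $v\ge p$, $C(u)=C(p)$, and $C(v)=C(q_i)$.

There is at most one $j$ with $0<w_t(j)<1$. At every other point, $u$ and $v$ take the values of $p$ and $r$ in some order. Thus $u,v\in\Phi$, and neither has return $-\infty$. By concavity,

$$e(j,p(j))+e(j,r(j))\le e(j,u(j))+e(j,v(j))\qquad\text{for every } j.$$

Summing, and then using the optimality of $p$ together with (2.1), we obtain

$$E(p)+E(r)\le E(u)+E(v)\le E(p)+E(q_i).$$

Hence $E(r)\le E(q_i)$, which completes the induction.

Stone [7, Example 2.3] showed that concavity cannot be omitted from Theorem 2.2. The following example of the same kind shows where the exchange fails.

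**EXAMPLE 2.3:** Take two points, with $L=0$, $U=2$, $e(1,y)=y$, and $e(2,y)=3y^2/4$. Since $E$ is convex, its maximum on a segment is attained at an endpoint. Comparing endpoints shows that $q_1=(1,0)$, $q_2=(2,0)$ is incrementally optimal. Yet $r=(0,2)$ has return $3$, while $E(q_2)=2$.

A set on which $q_1$ and $r$ are exchanged as in (2.3) must contain the first point. The sums of $r-q_1$ over the two such sets are $-1$ and $1$, so neither exchange preserves effort.

**REMARK 2.4:** In the search problem $0\le E\le1$, so Theorem 2.1 requires only that the efforts be finite. If $E(q_{i-1})<1$ and the search $q_{i-1}$ has failed, then continuing to $q\ge q_{i-1}$ succeeds with conditional probability

$$\frac{E(q)-E(q_{i-1})}{1-E(q_{i-1})}.$$

As noted in [7, Remark 2.4], maximizing this quantity is the same as maximizing $E(q)$. The theorem therefore applies to a planner who maximizes the conditional probability of detection at each stage.

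## 3. APPROXIMATION THEOREM

The exchange (2.3) is constructed without using the optimality of either allocation, so it also controls the accumulation of errors. We return to the Euclidean setting and allow at the same time a nonlinear cost, as Stone does in [9] for exactly optimal stages.

Let $c$ be a real Borel function on $\Omega$ with $c(x,\cdot)$ nondecreasing for each $x$. In this section

$$C(q)=\int_R c(x,q(x))\,dx,$$

and integrability of $c(\cdot,q(\cdot))$ replaces that of $q$ in the definition of $\Phi$.

**THEOREM 3.1:** Let $q_1\le q_2\le\cdots$ belong to $\Phi$, with every $E(q_i)$ and $C(q_i)$ finite, and put $q_0=L$. Suppose there are real numbers $\varepsilon_i\ge0$ such that for each $i\ge1$,

$$E(q)\le E(q_i)+\varepsilon_i\qquad\text{whenever } q\in\Phi,\ q\ge q_{i-1},\ C(q)=C(q_i). \tag{3.1}$$

Then for each $i$ and every $r\in\Phi$ with $C(r)=C(q_i)$,

$$E(r)\le E(q_i)+\varepsilon_1+\cdots+\varepsilon_i.$$

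**PROOF:** For $i=1$ this is (3.1). Let $i\ge2$, assume the conclusion for $p=q_{i-1}$, and take $r$ as in the statement with $E(r)>-\infty$. Keep the sets $S(t)$ of (2.2), but let

$$g(t)=\int_{S(t)}\bigl[c(x,r(x))-c(x,p(x))\bigr]\,dx.$$

This function is continuous as before. The monotonicity of $c(x,\cdot)$ gives both $g(0)\le0$ and $g(\infty)=C(q_i)-C(q_{i-1})\ge0$.

Define $u$ and $v$ by (2.3) at a zero of $g$. Then $u,v\in\Phi$, $C(u)=C(p)$, $C(v)=C(q_i)$, and $v\ge p$. Applying the induction hypothesis to $u$ and (3.1) to $v$, we find

$$E(p)+E(r)=E(u)+E(v)\le\bigl(E(p)+\varepsilon_1+\cdots+\varepsilon_{i-1}\bigr)+\bigl(E(q_i)+\varepsilon_i\bigr).$$

Cancelling $E(p)$ finishes the proof.
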